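\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Vjk}{\widehat V^{jk}_n}

\begin{document}

\begin{center}
{\LARGE Consistency of the Jackknife Value Estimator\\[4pt] in Adaptively Randomized Trials}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jiang et al.\ (2020) showed that the jackknife (leave-one-out) estimator of the value of a learned treatment rule is consistent when the data are i.i.d., the learner is stable and the outcome has a second moment. We remove the independence assumption and reduce the moment to a first moment, leaving the stability assumption unchanged. The randomization probabilities may depend on all earlier patients and outcomes in any way, and they need not converge or mix. They need only stay within constant factors of a reference propensity score and belong, as functions of the current patient's covariates, to a class with a finite log-log entropy integral. A condition of this kind is necessary: with continuous covariates, consistency fails for every class that is not totally bounded. We also prove a finite-sample bound. When the convex hull of the class has metric entropy of order $\epsilon^{-\rho}$, the worst-case error of the jackknife for learners with instability of order $1/n$ has exact order $n^{-1/(2+\rho)}$. The main tool is a permanent inequality for matrices whose rows are chosen adaptively.
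\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) recommends a treatment on the basis of a patient's covariates. Before a rule learned from a trial is adopted, one needs to know its value, the mean outcome it would produce in future patients. Trials are usually too small to spare a test set. The jackknife avoids the need for one by scoring each patient with the rule learned from all the others.

The usual justification is that the omitted patient is independent of the training data. In an adaptive trial this is false. Consider a trial of diet against exercise in which the randomization probabilities are refitted after each response. If the tenth patient does well on exercise, similar patients become more likely to receive exercise. Deleting the tenth record does not delete its influence on the later records, so the rule used to score the tenth patient still depends on that patient's outcome. Stability of the learner limits the effect of deleting one record. It says nothing about rerunning the remainder of the trial.

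We show that the jackknife nevertheless remains consistent. Its error is governed by how flexibly the design can use the covariates of the \emph{current} patient, however complicated the dependence on the past may be. Section~\ref{sec:existing} fixes notation and reviews earlier results. Section~\ref{sec:jack} proves consistency and error bounds, and Section~\ref{sec:lower} proves lower bounds.

\section{Existing Work}\label{sec:existing}

There is one decision point and a finite treatment set $\mathcal A$. Patient $t$ contributes a triplet $Z_t=(X_t,A_t,Y_t)$ of Euclidean covariates, treatment and real outcome, and we write $z=(x,a,y)$. Fix a covariate law $P_X$, a conditional law of $Y$ given $(X,A)$, and a reference propensity score $\pi_0(a|x)>0$. Let $P$ be the resulting law of a triplet. We write $Pf=\int f\,dP$ and $\|f\|^2=Pf^2$. The value of a rule $d$ is
\[
V(d)=\int \E[Y\mid X=x,A=d(x)]\,P_X(dx)=P\left[\frac{y\,1\{a=d(x)\}}{\pi_0(a|x)}\right].
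\]
A learner is a measurable map $\hat d$ from finite multisets of triplets to rules. Put $D_n=\{Z_1,\dots,Z_n\}$, $\hat d_n=\hat d(D_n)$ and $\hat d_n^{(-t)}=\hat d(D_n\setminus Z_t)$. With $X\sim P_X$ independent of the trial, let
\[
\beta_n=\Pr\{\hat d_n(X)\ne\hat d_{n-1}(X)\}.
\]

Theorem 3.1 of Jiang et al.\ (2020) states that the jackknife value estimator is consistent if the $Z_t$ are i.i.d.\ from $P$, $\beta_n\to0$ and $P[(y^2+1)/\pi_0]<\infty$. Symmetry of the learner is implicit there. We read the target as $V(\hat d_n)$, with the training data held fixed; stability alone does not make this quantity concentrate around its mean.

For independent data much more is known. The condition $\beta_n\to0$ is the hypothesis stability of Rogers and Wagner (1978) and Devroye and Wagner (1979). For bounded losses their argument gives an error of order $(n^{-1}+\beta_n)^{1/2}$; see also Bousquet and Elisseeff (2002) and Lei (2025, Theorem 2.5). Bayle et al.\ (2020) obtain asymptotic normality under a stronger stability condition. These proofs rely on exchanging independent observations. For time series, Mohri and Rostamizadeh (2010) assume stationarity, mixing and uniform stability, while Jiang, Barber, Pananjady and Xie (2026) and Nakul, Muthukumar and Pananjady (2026) modify the jackknife by deleting a window of observations.

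For adaptive experiments there are two main approaches. The first bounds importance-weighted averages uniformly over a class containing the learned rule (Bibaut et al., 2021; Zhan et al., 2021), and therefore restricts the complexity of the learner. The second scores each rule only on later patients (Luedtke and van der Laan, 2016, for i.i.d.\ data; Whitehouse, Brunskill and Syrgkanis, 2026). The closest result of this type is the cram method of Jia, Imai and Li (2024). It estimates the value of a bandit algorithm's final policy when outcomes have fourth moments and the expected change in the policy at step $t$ is $o(t^{-1-\delta})$, a condition that forces the policy to converge. That work allows decaying exploration and proves a central limit theorem, neither of which we do. In contrast, we need only $\beta_n=o(1)$ and a first moment, and neither the design nor the learned rule has to converge. We know of no earlier consistency theorem for leave-one-out estimation with general stable learners under general adaptive designs.

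Several ingredients below have precedents. Lemma~\ref{lem:perm} is an adaptive relative of permanent bounds of the type introduced by Bregman (1973). Han and Niles-Weed (2024) used permanents to compare a shuffled sample of independent observations with an i.i.d.\ sample. The complexity $K$ below is the entropy trade-off of Yang and Barron (1999). We also use Maurey's sampling argument (Pisier, 1981) and standard exponential maximal inequalities.

\section{Estimating the Value Function in an Adaptive Trial}\label{sec:jack}

Let $\F_t=\sigma(\xi,Z_1,\dots,Z_t)$, where $\xi$ is any auxiliary randomness used by the design. Given $\F_{t-1}$, the covariate $X_t$ has law $P_X$, the treatment is drawn from a known propensity score $\pi_t(\cdot|X_t)$, and the outcome follows the fixed conditional law. The function $\pi_t$ may depend measurably on $(\xi,Z_1,\dots,Z_{t-1})$. Thus the conditional density of $Z_t$ with respect to $P$ is
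\[
p_t(z)=\pi_t(a|x)/\pi_0(a|x).
\]
Fix $\eta\in(0,1]$ and a nonempty class $\Pi$ of ratios $p=\pi/\pi_0$ of propensity scores, each satisfying $\eta\le p\le1/\eta$. A \emph{design in $\Pi$} is one for which $p_t\in\Pi$ for every $t$ and every history. Independent sampling is the case $\Pi=\{1\}$, in which $\pi_0$ need not be bounded away from zero. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\eta$.

\subsection{The Jackknife Estimator}

Each patient is weighted by the probability with which the treatment was actually assigned:
\[
\Vjk=\frac{\bar U_n}{\bar W_n},\qquad
\bar U_n=\frac1n\sum_{t=1}^nY_tW_t,\qquad
\bar W_n=\frac1n\sum_{t=1}^nW_t,\qquad
W_t=\frac{1\{A_t=\hat d_n^{(-t)}(X_t)\}}{\pi_t(A_t|X_t)},
\]
with $0/0=0$. For $\Pi=\{1\}$ this is the estimator of Jiang et al.\ (2020).

Two quantities control its error. The first describes the design class. Let $N(\epsilon,\mathcal G)$ be the least number of closed $L^2(P)$ balls of radius $\epsilon$, centered in $\mathcal G$, that cover $\mathcal G$. Let $\bar\Pi$ be the convex hull of $\Pi$, and put
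\[
H(\epsilon)=\log N(\epsilon,\bar\Pi),\qquad
K(r)=1+\inf_{\epsilon>0}\{H(\epsilon)+r\epsilon^2\},\qquad
K^*(r)=\sum_{j\ge0:\,2^j\le r}K(2^j).
\]
The function $K$ is nondecreasing and $K(2r)\le2K(r)$. Since $H(1/\eta)=0$, also $1\le K(r)\le1+r/\eta^2$.

The second quantity measures how much the last $r$ patients change the fitted rule:
\[
v_n(r)=\max_{\substack{1\le t\le n\\ t>n-r}}
\Big[\Pr\{\hat d_n^{(-t)}(X_t)\ne\hat d_{t-1}(X_t)\}+\Pr\{\hat d_n(X)\ne\hat d_{t-1}(X)\}\Big]\le2 .
\]
They enter through
\[
\delta_n=n^{-1/2}+\sum_{j=1}^{\lceil\log_2n\rceil}\sqrt{2^{-j}K^*(2^j)\,v_n(2^j)}.
\]

\subsection{Consistency of the Jackknife Estimator}

Consistency uses three assumptions.

\begin{assumption}\label{a:stab}
$\beta_n\to0$.
\end{assumption}
\begin{assumption}\label{a:mom}
$P[\,|y|/\pi_0(a|x)\,]<\infty$.
\end{assumption}
\begin{assumption}\label{a:ent}
$\int_0^1\log\{1+\log N(\epsilon,\Pi)\}\,d\epsilon<\infty$.
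\end{assumption}

Assumption~\ref{a:stab} is that of Jiang et al.\ (2020). It carries no rate, and it is imposed only under the design that is actually run. Assumption~\ref{a:mom} says that the outcome under each treatment is integrable. Assumption~\ref{a:ent} holds whenever $\log N(\epsilon,\Pi)$ grows at most polynomially in $1/\epsilon$, and even when it grows like $\exp(\epsilon^{-b})$ with $b<1$. Provided the assignment probabilities are bounded away from zero, it covers biased coins, minimization and arbitrary response-adaptive schemes on finitely many strata. It also covers $\varepsilon$-greedy designs over any VC class, and all designs whose propensity scores lie in a fixed H\"older ball on a cube. Nothing is assumed about the complexity of the learned rule.

\begin{theorem}\label{thm:main}
Consider any design in $\Pi$ and any learner.
\begin{enumerate}
\item[(a)] Under Assumptions \ref{a:stab}--\ref{a:ent}, $\Vjk-V(\hat d_n)\to0$ in probability.
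\item[(b)] If $|Y|\le1$ and $\pi_0\ge\kappa>0$, then without further assumptions, for all $n\ge2$,
\[
\E\big|\Vjk-V(\hat d_n)\big|\le C\delta_n/\kappa .
\]
\end{enumerate}
\end{theorem}

For the last few patients, stability allows $\hat d_n^{(-t)}$ to be replaced by a rule fitted before they arrived. The difficulty lies with all the earlier patients. The next proposition shows that early and late patients receive nearly the same average score, even when the score depends arbitrarily on the whole unordered sample. It is proved in Section~\ref{sec:compare}.

\begin{proposition}\label{prop:key}
Let $Z_1,\dots,Z_r$, $r\ge2$, come from a design in $\Pi$. Let $\psi_t=\psi(Z_t,D_r)$ for a measurable function $\psi$ with $|\psi|\le1$. Let $c_1,\dots,c_r\in[-1,1]$ be constants that sum to zero, the last $\lceil r/4\rceil$ of which vanish. Then
\[
\E\left|\sum_{t=1}^r\frac{c_t\psi_t}{p_t(Z_t)}\right|
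\le C\Big\{K^*(r)\sum_{t=1}^r\E|\psi_t|\Big\}^{1/2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a function $f$ of one triplet, write $\ell(z,d)=f(z)1\{a=d(x)\}$ and
\[
R_n(f)=\frac1n\sum_{t=1}^n\frac{\ell(Z_t,\hat d_n^{(-t)})}{p_t(Z_t)}-P\ell(\cdot,\hat d_n).
\]
Then $\bar U_n-V(\hat d_n)=R_n(y/\pi_0)$ and $\bar W_n-1=R_n(1/\pi_0)$.

\medskip\noindent\emph{Step 1: $\E|R_n(f)|\le C\delta_n$ if $|f|\le1$.}
Let $J=\lceil\log_2n\rceil$ and $r_j=\lceil n2^{j-J}\rceil$ for $0\le j\le J$. Then $r_0=1$, $r_1=2$, $r_J=n$, $r_{j-1}=\lceil r_j/2\rceil$ and $2^{j-1}<r_j\le2^j$. The sets
\[
I_j=\{t:r_{j-1}\le n-t<r_j\},\qquad 1\le j\le J,
\]
partition $\{1,\dots,n-1\}$, and $|I_j|\ge r_j/3$. Put $M_jh=|I_j|^{-1}\sum_{t\in I_j}h(Z_t)/p_t(Z_t)$. If $h$ is a bounded function determined by $\F_{n-r_j}$, orthogonality of martingale differences gives
\begin{equation}\label{eq:mart}
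\E(M_jh-Ph)^2\le \E Ph^2/(\eta|I_j|).
\end{equation}
Define $g(z)=\ell(z,\hat d(D_n\setminus z))$ for $z\in D_n$, and let
\[
g_j=\ell(\cdot,\hat d_{n-r_j}),\qquad \Gamma_j=M_j(g-g_j)+Pg_j .
\]
For $t>n-r_j$, compare $\hat d_n^{(-t)}(X_t)$ first with $\hat d_{t-1}(X_t)$. Since $X_t$ is independent of $\F_{t-1}$, the comparison of $\hat d_{t-1}$ with $\hat d_{n-r_j}$ can be made at $X$ instead of $X_t$, through $\hat d_n$. This gives the first of the following bounds, and comparison through $\hat d_n$ gives the second:
\begin{equation}\label{eq:close}
\E|(g-g_j)(Z_t)|\le2v_n(r_j),\qquad \E P(g_{j-1}-g_j)^2\le2v_n(r_j).
\end{equation}
For $j\ge2$,
\[
\Gamma_j-\Gamma_{j-1}=(M_j-M_{j-1})(g-g_j)+(M_{j-1}-P)(g_{j-1}-g_j).
\]
Given $\F_{n-r_j}$, the last $r_j$ patients come from a design in $\Pi$. The function $g-g_j$ is bounded by one and depends on these patients only through their multiset. Apply Proposition~\ref{prop:key} conditionally, with $c_t=r_j/(6|I_j|)$ on $I_j$, $c_t=-r_j/(6|I_{j-1}|)$ on $I_{j-1}$, and $c_t=0$ for the last $r_{j-2}=\lceil r_j/4\rceil$ patients. Together with Jensen's inequality and \eqref{eq:close}, this bounds the first term. The second is bounded by \eqref{eq:mart} and \eqref{eq:close}. Hence
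\[
\E|\Gamma_j-\Gamma_{j-1}|\le C\{K^*(r_j)v_n(r_j)/r_j\}^{1/2}.
\]
Also $\E|\Gamma_1-P\ell(\cdot,\hat d_n)|\le Cv_n(2)\le C\sqrt{v_n(2)}$. Summing gives $\E|\Gamma_j-P\ell(\cdot,\hat d_n)|\le C\delta_n$ for every $j$. Finally, $M_jg-\Gamma_j=(M_j-P)g_j$, so \eqref{eq:mart} yields
\[
\E|R_n(f)|\le\frac Cn+C\sum_{j=1}^J\frac{|I_j|}{n}\big(\delta_n+|I_j|^{-1/2}\big)\le C\delta_n .
\]
Part (b) follows, because $|\Vjk|\le1$ there and
\[
\Vjk-V(\hat d_n)=\{\bar U_n-V(\hat d_n)\}-\Vjk(\bar W_n-1).
\]

\medskip\noindent\emph{Step 2: $v_n(r)\to0$ for each fixed $r$.}
Let $r\le n$ and $n-r<t\le n$, and condition on $\F_{t-1}$. There is a set $G$ such that
\begin{align*}
\{\hat d_n^{(-t)}(X_t)\ne\hat d_{t-1}(X_t)\}&=\{(Z_{t+1},\dots,Z_n,Z_t)\in G\},\\
\{\hat d_{n-1}(X_n)\ne\hat d_{t-1}(X_n)\}&=\{(Z_t,\dots,Z_{n-1},Z_n)\in G\}.
\end{align*}
Both vectors have conditional densities in $[\eta^r,\eta^{-r}]$ with respect to $P^{n-t+1}$. The first event is therefore at most $\eta^{-2r}$ times as likely as the second. Since $X_n$ is independent of $\F_{n-1}$, the second has unconditional probability at most $\beta_t+\dots+\beta_{n-1}$. It follows that
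\begin{equation}\label{eq:vbeta}
v_n(r)\le2\eta^{-2r}\sum_{m=n-r+1}^n\beta_m,
\end{equation}
which tends to zero by Assumption~\ref{a:stab}.

\medskip\noindent\emph{Step 3: $\delta_n\to0$.}
Every element of $\bar\Pi$ is within $\epsilon$ of a mixture of the points of an $\epsilon$-net of $\Pi$. The average of $k=\lceil(\eta\epsilon)^{-2}\rceil$ net points, drawn independently according to the mixing weights, has mean squared distance at most $\epsilon^2$ from that mixture. Thus $H(2\epsilon)\le k\log N(\epsilon,\Pi)$, and Assumption~\ref{a:ent} gives $\int_0^{1/\eta}\log\{1+H(\epsilon)\}\,d\epsilon<\infty$. Put $e_j=\inf\{\epsilon:H(\epsilon)\le2^{j/2}\}$. Then
\[
\sum_{j\ge0}e_j=\int_0^{1/\eta}\#\{j\ge0:2^{j/2}<H(\epsilon)\}\,d\epsilon<\infty,
\qquad K(2^j)\le1+2^{j/2}+2^je_j^2 .
\]
Consequently
\[
\sum_{j\ge0}\sqrt{2^{-j}K^*(2^j)}\le\sum_{j\ge0}2^{-j/2}\sum_{i\le j}\sqrt{K(2^i)}
\le4\sum_{i\ge0}\sqrt{2^{-i}K(2^i)}<\infty .
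\]
Step 2 and dominated convergence now give $\delta_n\to0$.

\medskip\noindent\emph{Step 4: truncation.}
For every $h\ge0$ we have $\E[h(Z_t)/p_t(Z_t)]=Ph$. Clipping an integrable $f$ at $\pm\tau$ therefore gives
\[
\E|R_n(f)|\le C\tau\delta_n+2P(|f|-\tau)_+ .
\]
Letting $n\to\infty$ and then $\tau\to\infty$ shows that $\E|R_n(f)|\to0$. This applies to $y/\pi_0$ by Assumption~\ref{a:mom}, and to $1/\pi_0$ because $P(1/\pi_0)=|\mathcal A|$. Since $|V(\hat d_n)|\le P(|y|/\pi_0)$, part (a) follows.
\end{proof}

\subsection{Comparing Early and Late Patients}\label{sec:compare}

To prove Proposition~\ref{prop:key} we tilt $p_t$ to approximately $p_t+\lambda c_t\psi$. The tilt depends on future observations, so the product of the tilted densities need not integrate to one. However, the tilt leaves the sum of the densities unchanged. The following lemma bounds the symmetrized product in terms of that sum.

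\begin{lemma}\label{lem:perm}
Let $1\le k<m$ and $b=m-k$, and let $\sigma$ be a uniformly random permutation of $[m]=\{1,\dots,m\}$. Fix $\Lambda_1:[m]\to(0,\infty)$. For $t\le b$, let $w_t:[m]\to[0,\infty)$ be determined by $\sigma(1),\dots,\sigma(t-1)$, and set $\Lambda_{t+1}=\Lambda_t-w_t$. Suppose that always $\Lambda_{b+1}>0$ and $w_t\le h\Lambda_t$, where $h$ is a constant. Then
\[
\E\left[\prod_{t\le b}w_t(\sigma(t))\prod_{t>b}\frac{\Lambda_{b+1}(\sigma(t))}{k}\right]
\le e^{bh}\prod_{i=1}^m\frac{\Lambda_1(i)}{m}.
\]
\end{lemma}

\begin{proof}
The variable $F_t=\prod_{s<t}w_s(\sigma(s))\prod_{s\ge t}\Lambda_t(\sigma(s))$ is determined by $\sigma(1),\dots,\sigma(t-1)$. Let $R$ be the set of the $m-t+1$ unused indices, and put $u_i=w_t(i)/\Lambda_t(i)\in[0,1)$ and $S=\sum_{i\in R}u_i$. Then
\[
\E[F_{t+1}\mid\sigma(1),\dots,\sigma(t-1)]
=\frac{F_t}{|R|}\sum_{i\in R}u_i\prod_{j\in R\setminus\{i\}}(1-u_j)
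\le\frac{F_t}{|R|}\,Se^{h-S}\le\frac{F_t\,e^{h-1}}{|R|}.
\]
Hence $\E F_{b+1}\le e^{bh}e^{-b}(k!/m!)F_1$. The sequence $j^je^{-j}/j!$ is decreasing, so $e^{-b}k!/m!\le k^k/m^m$. Dividing by $k^k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
By conditioning and Jensen's inequality we may take $\xi$ to be constant.

We use two standard maximal inequalities. If $(\mathcal L_u)_{u\in\mathcal U}$ is a finite family of positive variables with means at most one, then Jensen's inequality gives, for any random index $\hat u$,
\begin{equation}\label{eq:sel1}
\E\log\mathcal L_{\hat u}\le\log|\mathcal U|.
\end{equation}
Suppose that each $\phi^u_t$ is a bounded function determined by $\F_{t-1}$. The inequality $P[p_te^{\phi}]\le\exp\{P[p_t(e^{\phi}-1)]\}$ shows that \eqref{eq:sel1} applies to $\exp\sum_t\{\phi_t^u(Z_t)-P[p_t(e^{\phi_t^u}-1)]\}$. Thus
\begin{equation}\label{eq:sel2}
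\E\sum_t\phi_t^{\hat u}(Z_t)\le\log|\mathcal U|+\E\sum_tP\big[p_t(e^{\phi_t^{\hat u}}-1)\big].
\end{equation}

\medskip\noindent\emph{Step 1: guessing the sums of the densities.}
Let $m_1=r$ and $m_{i+1}=\lceil m_i/4\rceil$, stopping when $m_L=1$. For $i<L$ we have $m_i/4\le m_{i+1}\le m_i/2$. Let $T_i$ consist of the last $m_i$ indices, let $B_i=T_i\setminus T_{i+1}$, and put
\[
\bar p_i=m_i^{-1}\sum_{t\in T_i}p_t\in\bar\Pi .
\]
Choose $\epsilon_i$-nets $\Theta_i\subset\bar\Pi$ with $\log|\Theta_i|+m_i\epsilon_i^2\le K(m_i)$. The $m_i$ lie in distinct intervals $[2^j,2^{j+1})$, so
\begin{equation}\label{eq:budget}
L\le\sum_{i\le L}K(m_i)\le2K^*(r).
\end{equation}

Fix nonrandom $\theta_i\in\Theta_i$ for $i\le L$. For $i<L$ and $t\in B_i$, define
\[
w_t(z)=\begin{cases}
p_t(z)&\text{if } m_i\theta_i(z)-\sum_{s\in B_i,\,s\le t}p_s(z)\ge\eta m_i/8,\\
\eta/16&\text{otherwise,}
\end{cases}
\qquad
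q_i=\frac{m_i\theta_i-\sum_{t\in B_i}w_t}{m_{i+1}}.
\]
The function $w_t$ is determined by $\F_{t-1}$, and $q_i$ by the observations preceding $T_{i+1}$. For each $z$, the first case holds on an initial segment of $B_i$, possibly empty. Since $\theta_i\ge\eta$, it follows that $m_{i+1}q_i\ge\eta m_i/8-\eta m_i/16$. Using also $w_t\le p_t$, we obtain
\begin{equation}\label{eq:q}
m_{i+1}q_i\ge\eta m_i/16,\qquad \eta/16\le q_i\le4/\eta,\qquad Pq_i\ge1 .
\end{equation}
At a point where $|\theta_i-\bar p_i|\le\eta/8$,
\[
m_i\theta_i-\sum_{t\in B_i}p_t\ge m_{i+1}\bar p_{i+1}-\eta m_i/8\ge\eta m_i/8 .
\]
At such a point $w_t=p_t$ throughout $B_i$, and $q_i-\bar p_{i+1}=(m_i/m_{i+1})(\theta_i-\bar p_i)$. Combined with boundedness at the other points, this shows that everywhere
\begin{equation}\label{eq:approx}
1\{w_t\ne p_t\}+|q_i-\bar p_{i+1}|^2\le C|\theta_i-\bar p_i|^2,\qquad t\in B_i .
\end{equation}

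\medskip\noindent\emph{Step 2: a tilted likelihood ratio.}
For $|\lambda|\le\eta/32$ and $t<r$, put
\[
\tilde w_t(z)=w_t(z)+\lambda c_t\psi(z,D_r)\in[\eta/32,\,2/\eta].
\]
The $c_t$ vanish outside $B_1$ and sum to zero. Hence $\sum_{t\in B_i}\tilde w_t=\sum_{t\in B_i}w_t$ for every $i<L$. Regard all these objects as functions of the sample point $(z_1,\dots,z_r)$, and define
\[
G_i=e^{-32/\eta^2}\,
\frac{\prod_{t\in B_i}\tilde w_t(z_t)\prod_{t\in T_{i+1}}q_i(z_t)}{\prod_{t\in T_i}\theta_i(z_t)},\qquad i<L .
\]
Permute the coordinates in $T_i$ uniformly at random, holding the others fixed. This does not change $D_r$, so each function $\tilde w_t$ is determined by the coordinates placed before position $t$. Apply Lemma~\ref{lem:perm} with $m=m_i$, $k=m_{i+1}$, $\Lambda_1=m_i\theta_i$ and weights $\tilde w_t$, evaluated at the $m_i$ permuted points. Here $\Lambda_{b+1}=m_{i+1}q_i$, and \eqref{eq:q} allows $h=32/(\eta^2m_i)$. We conclude that the average of $G_i$ over these permutations is at most one.

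The same permutations leave $G_1,\dots,G_{i-1}$, the product $\prod_{t\le r}\theta_1(z_t)$ and the measure $P^r$ unchanged. Averaging successively for $i=L-1,\dots,1$ gives
\[
\int\prod_{t\le r}\theta_1(z_t)\,G_1\cdots G_{L-1}\,dP^r\le\int\prod_{t\le r}\theta_1(z_t)\,dP^r=1 .
\]
Let $\mathcal L_{\theta,\lambda}$ be the integrand on the left divided by the true density $\prod_tp_t(z_t)$. Then $\E\mathcal L_{\theta,\lambda}\le1$, and
\[
\log\mathcal L_{\theta,\lambda}
=\sum_{t<r}\log\frac{\tilde w_t(Z_t)}{p_t(Z_t)}+\log\frac{\theta_L(Z_r)}{p_r(Z_r)}
-\sum_{i<L}S_i-\frac{32(L-1)}{\eta^2},
\quad
S_i=\sum_{t\in T_{i+1}}\log\frac{\theta_{i+1}(Z_t)}{q_i(Z_t)} .
\]
Write $\Delta=\sum_tc_t\psi_t/p_t(Z_t)$ and $N_i=\sum_{t\in B_i}1\{w_t(Z_t)\ne p_t(Z_t)\}$. When $w_t(Z_t)=p_t(Z_t)$, use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Otherwise use the boundedness of $\log(\tilde w_t/p_t)$. The result is
\begin{equation}\label{eq:tilt}
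\lambda\Delta\le\log\mathcal L_{\theta,\lambda}+C\lambda^2\sum_t|\psi_t|+\sum_{i<L}(CN_i+S_i)+CL .
\end{equation}

\medskip\noindent\emph{Step 3: selecting the guesses.}
Inequality \eqref{eq:tilt} holds pointwise for all $\theta$ and $\lambda$. Fix $|\lambda|$, give $\lambda$ the sign of $\Delta$, and take $\theta_i$ to be the first point of $\Theta_i$ within $\epsilon_i$ of $\bar p_i$. By \eqref{eq:sel1} and \eqref{eq:budget},
\[
\E\log\mathcal L_{\theta,\lambda}\le\log2+\sum_i\log|\Theta_i|\le CK^*(r).
\]
By \eqref{eq:sel2} and \eqref{eq:approx}, $\E N_i\le\log|\Theta_i|+Cm_i\epsilon_i^2\le CK(m_i)$. By \eqref{eq:sel2} again,
\[
\E S_i\le\log(|\Theta_i||\Theta_{i+1}|)+m_{i+1}\,\E P\left[\frac{\bar p_{i+1}(\theta_{i+1}-q_i)}{q_i}\right].
\]
The integral under the last expectation equals
\[
P\left[\frac{(\bar p_{i+1}-q_i)(\theta_{i+1}-q_i)}{q_i}\right]+(1-Pq_i),
\]
which is at most $C(\epsilon_i^2+\epsilon_{i+1}^2)$ by \eqref{eq:q} and \eqref{eq:approx}. Thus $\E S_i\le C\{K(m_i)+K(m_{i+1})\}$.

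Put $\mu=\sum_t\E|\psi_t|$. Taking expectations in \eqref{eq:tilt} now gives
\[
|\lambda|\,\E|\Delta|\le CK^*(r)+C\lambda^2\mu .
\]
If $\mu\ge K^*(r)$, choose $|\lambda|=(\eta/32)\{K^*(r)/\mu\}^{1/2}$. If $\mu<K^*(r)$, then directly $\E|\Delta|\le\mu/\eta\le\{K^*(r)\mu\}^{1/2}/\eta$.
\end{proof}

\subsection{Rates of Convergence}

Define the instability per patient by
\[
\gamma_n=\max\Big\{\frac1n,\ \max_{r\ge1}\frac{v_n(r)}r\Big\}.
\]
For i.i.d.\ data, \eqref{eq:vbeta} with $\eta=1$ gives $\gamma_n\le\max\{4/n,\,2\max_{n/2<m\le n}\beta_m\}$, so $\gamma_n$ extends the usual coefficient.

Under adaptive designs \eqref{eq:vbeta} is wasteful, and $\gamma_n$ should be bounded directly. For example, suppose that the decision at $x$ depends only on $x$ and the triplets of its $k<n$ nearest neighbors, and that distance ties have probability zero. The covariates are i.i.d.\ under every design. Each disagreement in the definition of $v_n(r)$ requires one of the last $r$ patients to be among those neighbors, and so has probability at most $kr/n$. Hence $\gamma_n\le2k/n$ under every design.

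\begin{corollary}\label{cor:rate}
Let $|Y|\le1$ and $\pi_0\ge\kappa>0$, and consider any design in $\Pi$.
\begin{enumerate}
\item[(a)] If $H(\epsilon)\le M\epsilon^{-\rho}$ for all $\epsilon>0$, with $\rho>0$, then
$\E|\Vjk-V(\hat d_n)|\le C'\gamma_n^{1/(2+\rho)}$, where $C'$ depends only on $\eta,\kappa,M,\rho$.
\item[(b)] If $\Pi$ lies in a linear space of dimension $S$, then
$\E|\Vjk-V(\hat d_n)|\le C\kappa^{-1}\sqrt{S\gamma_n}\,\log^2(4/\gamma_n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the choice $\epsilon=r^{-1/(2+\rho)}$ and a geometric sum give $K^*(r)\le C'r^{\rho/(2+\rho)}$. In (b), the volume bound $H(\epsilon)\le S\log\{1+2/(\eta\epsilon)\}$ and the choice $\epsilon=r^{-1/2}$ give $K^*(r)\le CS\log^2(2r)$. Insert these bounds and $v_n(r)\le\min(2,r\gamma_n)$ into Theorem~\ref{thm:main}(b), and split the sum at $2^j=1/\gamma_n$.
\end{proof}

By part (b), arbitrary adaptation within a fixed number of strata costs at most a logarithmic factor over the classical square-root rate.

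\section{Limits of the Jackknife}\label{sec:lower}

A design can write information about the early outcomes into the later treatment assignments. A stable learner can then read that information back, whichever patient is deleted. This coding argument gives a lower bound for each individual class $\Pi$.

Throughout this section $\mathcal A=\{-1,1\}$, $\pi_0=1/2$, $P_X$ has no atoms, and $Y$ is a fair sign independent of $(X,A)$. Every rule therefore has value zero.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] There are $c,C>0$ such that, if $n\ge2$ and $K(n)\ge C\log n$, then some design in $\Pi$ and some learner satisfy
\[
\gamma_n\le8/n\qquad\text{and}\qquad\E|\Vjk-V(\hat d_n)|\ge c\sqrt{K(n)/n}.
\]
\item[(b)] If $\Pi$ is not totally bounded in $L^2(P)$, then there are a single design in $\Pi$ and a single learner for which $\beta_n\to0$ but $\Vjk-V(\hat d_n)$ does not tend to zero in probability.
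\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $K=K(n)$. Because $K\le1+n/\eta^2$, taking $C$ large makes both $K$ and $n$ as large as needed. Put $\epsilon^2=K/(4n)$. The definition of $K$ gives $H(\epsilon)\ge K-1-K/4\ge K/2$. Let $h=\lfloor n/2\rfloor$ and $B=\lfloor c_0K\rfloor$, with $c_0=c_0(\eta)$ small, so that $1\le B\le h$ and $2^B\le e^{K/2}$. There are densities $\theta_s\in\bar\Pi$, indexed by $s\in\{-1,1\}^B$, at pairwise distances at least $\epsilon$. Partition the covariate space into cells $Q_1,\dots,Q_B$ of equal probability, and let $d_s$ be the rule that equals $s_b$ on $Q_b$.

\emph{The design.} Use a fixed $p^\circ\in\Pi$ for the first $h$ patients. Let $\hat s_b\in\{-1,1\}$ be the sign of
\[
\Sigma_b=\sum_{t\le h}1\{X_t\in Q_b\}A_tY_t/p^\circ(Z_t).
\]
For $h<t\le2n$, use $\xi$ to draw the $p_t$ independently from a finitely supported distribution on $\Pi$ with mean $\theta_{\hat s}$. Given the first $h$ triplets, these later triplets are i.i.d.\ with density $\theta_{\hat s}$.

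\emph{The learner.} Consider a multiset $D$ of size $m\in[3n/4,2n]$. Say that $s$ \emph{fits} $D$ if, for every $s'\ne s$ and $\phi=\theta_s-\theta_{s'}$,
\begin{equation}\label{eq:fit}
\Big|\sum_{z\in D}\phi(z)-hP(p^\circ\phi)-(m-h)P(\theta_s\phi)\Big|<n\|\phi\|^2/8 .
\end{equation}
If distinct $s$ and $s'$ both fitted, then $(m-h)\|\phi\|^2<n\|\phi\|^2/4$, which is impossible. The learner returns $d_s$ if some $s$ fits. In all other cases it returns the constant rule $1$.

\emph{Stability.} Let $\mathcal E$ be the event that, for $s=\hat s$, all $s'\ne s$ and all $D=D_m$ with $m\in[3n/4,2n]$, the left side of \eqref{eq:fit} is at most $n\|\phi\|^2/16$. Each $\phi$ is bounded by $1/\eta$ and has variance at most $\|\phi\|^2/\eta$ under any density in $\bar\Pi$. Apply Bernstein's inequality to the first $h$ terms, with a union bound over pairs $(s,s')$. Then apply it conditionally to the remaining terms, with a union bound over $s'$ and $m$. For some $c_1=c_1(\eta)>0$ this gives
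\[
\Pr(\mathcal E^c)\le6n\,4^Be^{-c_1K}\le n^{-2},
\]
provided that $c_0\le c_1/4$ and $C$ is large.

Replacing one triplet changes the sum in \eqref{eq:fit} by at most $2/\eta$. On $\mathcal E$, therefore, $\hat s$ still fits $D_m$ after fewer than $\eta K/128$ replacements. The multiset $D_n\setminus Z_t$ differs from $D_{n-1}$ by at most one replacement. Hence, on $\mathcal E$, every $\hat d_n^{(-t)}$ and every $\hat d_m$ with $m\in[3n/4,2n]$ equals $d_{\hat s}$. It follows that $v_n(r)\le2n^{-2}$ for $r\le n/4$. Since $v_n\le2$ always, $\gamma_n\le8/n$.

\emph{The error.} On $\mathcal E$,
\[
\bar U_n=\frac1n\sum_{t=1}^n\frac{Y_t\{1+A_td_{\hat s}(X_t)\}}{p_t(Z_t)} .
\]
The right side has expectation $n^{-1}\sum_b\E|\Sigma_b|$. Each $\Sigma_b$ is a sum of bounded i.i.d.\ symmetric variables, with $\E\Sigma_b^2\ge\eta h/B$ and $\E\Sigma_b^4\le C(h/B)^2$. By H\"older's inequality,
\[
\E|\Sigma_b|\ge(\E\Sigma_b^2)^{3/2}(\E\Sigma_b^4)^{-1/2}\ge c\sqrt{h/B}.
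\]
Since $|\bar U_n|\le\bar W_n\le2/\eta$,
\[
\E|\Vjk|\ge\frac\eta2\,\E\bar U_n\ge c\sqrt{B/n}-Cn^{-2},
\]
which proves (a).

\medskip
(b) Now $H(\epsilon_0)=\infty$ for some $\epsilon_0>0$, so $K(n)\ge n\epsilon_0^2$ for all $n$. Put $n_0=0$. Choose $n_1<n_2<\cdots$ such that (a) applies at each $n_k$, $n_{k-1}/n_k\to0$, and
\[
2n_{k-1}+1<\min\{n_k/4,\ \eta K(n_k)/128\}.
\]
For $2n_{k-1}<t\le2n_k$, run the design from (a) with $n=n_k$. In doing so, replace its first $2n_{k-1}$ triplets by independent simulated triplets with density $p^\circ$, included in $\xi$. The modified sequence has the law analyzed in (a). Denote its sign vector and good event by $\hat s^k$ and $\mathcal E_k$. By the replacement property, on $\mathcal E_k$ the vector $\hat s^k$ fits each actual $D_m$ with $m\in[3n_k/4,2n_k]$, and each $D_{n_k}\setminus Z_t$.

These windows of sample sizes are disjoint. Choose $a_m\in[0,1]$ that vanish outside the windows, equal one at $m=n_k-1$ and $m=n_k$, and satisfy $a_m-a_{m-1}\to0$. Choose a function $u$ such that $u(X)$ is uniform on $(0,1)$. At a sample size $m$ in window $k$, use the $k$th learner from (a) on $\{x:u(x)\le a_m\}$ and treatment $1$ elsewhere. At all other sample sizes use the constant rule $1$. Then
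\[
\beta_m\le|a_m-a_{m-1}|+\sum_kn_k^{-2}\,1\{3n_k/4\le m\le2n_k\}\to0 .
\]
On $\mathcal E_k$, the actual and modified sequences give values of $\bar U_{n_k}$ that differ by at most $Cn_{k-1}/n_k$. The computation in (a) therefore gives $\liminf_k\E|\widehat V^{jk}_{n_k}|\ge c\epsilon_0$. Because $|\Vjk|\le1$ and $V(\hat d_n)=0$, convergence in probability fails.
\end{proof}

If $H(\epsilon)\asymp\epsilon^{-\rho}$ as $\epsilon\to0$, then $K(n)\asymp n^{\rho/(2+\rho)}$. Corollary~\ref{cor:rate}(a) and Theorem~\ref{thm:lower}(a) then match without logarithmic factors:
\[
\sup\ \E\big|\Vjk-V(\hat d_n)\big|\asymp n^{-1/(2+\rho)},
\]
where the supremum is over designs in $\Pi$ and learners with $\gamma_n\le8/n$. For example, take uniform covariates on $[0,1]^\nu$, and let $\pi(1|\cdot)$ range over a small H\"older ball of smoothness $\alpha$ centered at $1/2$. Then $\rho=\nu/\alpha$, and the exact order is $n^{-\alpha/(2\alpha+\nu)}$. The usual root-$n$ normal approximation therefore cannot hold uniformly over such designs, even for very stable learners.

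\section{Summary}

Under the stability assumption of Jiang et al.\ (2020) and a first moment, the jackknife consistently estimates the value of the fitted rule for every design in a class satisfying Assumption~\ref{a:ent} (Theorem~\ref{thm:main}). Total boundedness of the class is necessary, and the exponent $1/(2+\rho)$ in the error bound cannot be improved (Theorem~\ref{thm:lower}).

The results assume a nonrandom sample size and known assignment probabilities within constant factors of $\pi_0$. This excludes designs with deterministic assignments, such as permuted blocks. The learner may use the unordered triplets in any way, but it may not use their arrival order or the recorded assignment probabilities. We have not settled consistency for totally bounded classes whose log-log entropy integral diverges, and the matching lower bound is proved only for $\gamma_n$ of order $1/n$.

\end{document}
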